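# How Few Near Ties Can a Random Query Have?

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Beyer, Goldstein, Ramakrishnan and Shaft [3] judge a nearest neighbor (NN) query by its number of near ties: *given a dataset in $m$ dimensions and a query point, count the data points whose distance from the query is at most $1+\varepsilon$ times the NN distance.* This count $J$ is also the answer size of their $\varepsilon$-radius NN query. They prove that $J$ becomes the whole dataset when the number of points is fixed and the distances have vanishing relative variance.

We ask how much of this conclusion survives when the query is random but the dataset is designed to keep $J$ small. Our contributions are the following:

- For a standard Gaussian query and the Euclidean metric, we prove a lower bound on $J$ for **every finite dataset**. The bound depends on the data only through the probability of the Voronoi cell containing the query. It holds with high probability, up to a factor $e^{O(\sqrt{m\log m})}$ (Theorem 1).

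- We show that the exponent is optimal for every fixed $\varepsilon>0$ and every cell probability $e^{-\rho m}$ with $\rho>0$ fixed. Independent random points on a sphere attain it (Proposition 2).

- Suppose the query has IID coordinates with a bounded density and finite variance. We show that a Euclidean NN at distance $o(\sqrt m)$ comes with at least $(1+\varepsilon)^{m-o(m)}$ near ties, except with vanishing probability (Corollary 3).

- For uniform queries in a cube, datasets of size $e^{O(m)}$, and small NN distance, we find the optimal exponent in $L_1$, $L_2$ and $L_\infty$. Uniformly random data is optimal in $L_1$ and $L_2$, and a grid is optimal in $L_\infty$. For every $p>2$ and small $\varepsilon$, uniformly random data is not optimal (Theorem 4).

In summary, for Gaussian queries and a given exponential rate of the cell probabilities, structureless data is already the best case. Clustering or otherwise arranging the points cannot lower the exponent.

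## 2 On the Significance of Answer Size

The conclusion of [3] cannot hold unchanged for all datasets, for two reasons.

First, the NN may be predictable. If one point lies at the center of the query distribution and all others are remote, then $J=1$, but the answer says nothing about the query. A general bound must therefore involve how unlikely the returned point was.

Second, an exponentially large dataset can make the nearest point much closer than the farthest [5]. Such contrast does not tell us whether the nearest point stands apart from its closest competitors. We show that it does not. As the NN becomes less predictable, our lower bound on $J$ increases.

## 3 Gaussian Queries in High-Dimensional Spaces

Fix $\varepsilon>0$ and put $\lambda=1+\varepsilon$. We write $P[\cdot]$ for probability and $\mathcal E[\cdot]$ for expectation. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\varepsilon$, and they may change between occurrences. In this section $|\cdot|$ is the Euclidean norm and $\gamma$ is the standard Gaussian measure on $\mathbb R^m$.

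**Definition 1**

$X$: *A finite nonempty set of data points.*

$\mathrm{NN}(q)$, $R(q)$: *The nearest data point to $q$, with ties broken lexicographically, and its distance from $q$.*

$\mathrm{Ans}(q)$, $J(q)$: *The set of data points within distance $\lambda R(q)$ of $q$, and its size.*

$w(x)$: *The probability $\gamma\{q:\mathrm{NN}(q)=x\}$.*

$B(n)$: *For real $n\ge1$, the value $(\sin\theta'/\sin\theta)^m$, where $\theta,\theta'\in(0,\pi/2]$ satisfy*
$$\sin\theta=n^{-1/m},\qquad 1-\cos\theta'=\min\{1,\lambda^2(1-\cos\theta)\}.$$

We have $B(n)=n$ for $n\le(1-(1-\lambda^{-2})^2)^{-m/2}$. Beyond this threshold,
$$B(n)=\lambda^m\left(\frac{2-\lambda^2h}{2-h}\right)^{m/2},\qquad h=1-\cos\theta .$$
Thus $B$ increases from $1$ toward $\lambda^m$.

**Theorem 1** *Let $Q\sim\gamma$ and use the Euclidean metric. For every $m$, every finite dataset $X\subset\mathbb R^m$, and every $0<\delta\le1$,*
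$$P\left[J(Q)<e^{-\delta m}\,B\!\left(\frac1{w(\mathrm{NN}(Q))}\right)\right]\le Cm^3e^{-c\delta^2m}.$$

Taking $\delta$ to be a large multiple of $\sqrt{(\log m)/m}$ gives the error factor stated in the introduction.

The proof perturbs a query as far as possible while keeping its old NN in the new answer. The perturbation spreads each Voronoi cell over a much larger volume, so the perturbed query can rarely have a small answer. A set of queries that is almost always left after one perturbation must have small measure.

**Proof:** Put $\eta=\delta/C_1$, where the large constant $C_1$ is chosen last. The constants in Steps 1–6 do not depend on $C_1$. We may assume $\eta\ge m^{-1/2}$, since otherwise the claim is trivial. We use the standard Gaussian and chi-square tail bounds, and the estimate
$$\frac{(2\pi ev)^{m/2}}{C\sqrt m}\le\mathrm{vol}\big(\text{ball of radius }\sqrt{vm}\big)\le(2\pi ev)^{m/2}.\tag{1}$$
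For $0<s\le1$ let $G(s)=B(s^{-m/2})^{2/m}$. This function is nonincreasing.

**Step 1.** We discard irregular queries. Ignore the null set on which $R(q)=0$ or $w(\mathrm{NN}(q))=0$. For any other $q$, write
$$x=\mathrm{NN}(q),\quad R=R(q),\quad s=w(x)^{2/m},\quad b=\sqrt{1-(1-4\eta)s}.$$
Call $q$ *regular* if
$$\big||q|^2-m\big|\le\eta m\qquad\text{and}\qquad 2q\cdot x\le b(|q|^2+|x|^2).\tag{2}$$
If the first condition holds and the second fails, then
$$|q-bx|^2<(1-b^2)|q|^2\le(1-4\eta)(1+\eta)sm.$$
The Gaussian density at such a point is at most $(2\pi)^{-m/2}e^{-(1-\eta)m/2}$. By (1), the queries of this kind with a given $x$ have measure at most
$$w(x)\big((1-4\eta)(1+\eta)e^\eta\big)^{m/2}\le w(x)e^{-\eta m}.$$
Since $\sum_xw(x)=1$, the irregular queries have measure at most $Ce^{-c\eta^2m}$.

**Step 2.** We choose the size of the perturbation. For regular $q$ define
$$t(q)=\min\left\{1,\frac{(\lambda^2-1)R^2}{2q\cdot x}\right\}$$
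if $q\cdot x>0$, and $t(q)=1$ otherwise. We have $\big|q\cdot x-|q|^2\big|\le|q|R$. Hence $q\cdot x\le C(m+R^2)$ always, and $q\cdot x\ge|q|^2/2$ when $R\le|q|/2$. It follows that
$$c\min\{1,R^2/m\}\le t(q)\le C\min\{1,R^2/m\}.\tag{3}$$

Define
$$\Gamma(t,s)=(1-t)^2+\frac{1-(1-t)^2}{s}=1+t(2-t)\left(\frac1s-1\right).$$
By (2), $R^2\ge2(q\cdot x)(1-b)/b$, and therefore
$$(1-t(q))\,b\le\max\{0,\,1-\lambda^2(1-b)\}.$$
With $s'=1-b^2=(1-4\eta)s$, this gives $s'\Gamma(t(q),s')=1-(1-t(q))^2b^2\ge s'G(s')$. Consequently
$$\Gamma(t(q),s)\ge(1-4\eta)\Gamma(t(q),s')\ge(1-4\eta)G(s).\tag{4}$$

**Step 3.** We divide the regular queries in the event of the theorem into bins. A bin $A$ is specified by
$$r\le R(q)<(1+\eta)r,\qquad t_0\le t(q)<(1+\eta)t_0,$$
$$k\le B(1/w(\mathrm{NN}(q)))<ek,\qquad a\le|q|^2<a+1.$$
Here $r$ and $t_0$ are integer powers of $1+\eta$, $k$ is an integer power of $e$, and $a$ is an integer. By (2), (3) and $1\le B\le\lambda^m$, each $r$ has at most $Cm^2$ nonempty bins.

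Fix a bin $A$. For a constant $K$ chosen in the next step, set
$$t=(1-K\eta)t_0,\quad \tau=1-t,\quad \sigma^2=1-\tau^2,\quad Q'=\tau Q+\sigma Z,$$
where $Z\sim\gamma$ is independent of $Q$. Steps 4–6 prove
$$P[Q\in A,\ Q'\in A]\le\beta\,\gamma(A),\qquad\beta=Ce^{-c\eta^2m}.\tag{5}$$

**Step 4.** We show that the old NN stays in the answer. Given $Q=q\in A$,
$$|Q'-x|^2=R^2+2t\,q\cdot x+\sigma^2(|Z|^2-|q|^2)+2\sigma Z\cdot(\tau q-x).$$
The second term is at most $(1-K\eta)(\lambda^2-1)R^2$. By (3), $\sigma^2m\le CR^2$ and $|\tau q-x|\le CR$. So, except with probability $Ce^{-c\eta^2m}$, the last two terms total at most $C\eta R^2$, with $C$ independent of $K$. Choosing $K$ large gives $|Q'-x|\le\lambda r$. If also $Q'\in A$, then $x\in\mathrm{Ans}(Q')$.

It remains to bound $\sum_xP[Q\in A_x,\ Q'\in S_x]$, where
$$A_x=\{q\in A:\mathrm{NN}(q)=x\},\qquad S_x=\{q\in A:x\in\mathrm{Ans}(q)\}.$$
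The Gaussian density varies by a factor at most $e^{1/2}$ on $A$. We may therefore replace it by a uniform density at constant cost.

**Step 5.** We remove the points that occur in too many answers. Since $J<e^{1-\delta m}k$ on $A$,
$$\sum_x\mathrm{vol}(S_x)\le e^{1-\delta m}k\,\mathrm{vol}(A).$$
Call $x$ *heavy* if $\mathrm{vol}(S_x)>e^{-\delta m/2}k\,\mathrm{vol}(A_x)$. The sets $A_x$ of heavy points have total volume at most $e^{1-\delta m/2}\mathrm{vol}(A)$, which is small enough for (5).

**Step 6.** Let $x$ be a point that is not heavy and has $\mathrm{vol}(A_x)>0$. Let $\sqrt{vm}$ be the radius of a ball with the volume of $A_x$. From $\gamma(A_x)\le w(x)$ and (2) we get $\mathrm{vol}(A_x)\le(2\pi e^{1+\eta}s)^{m/2}$. By (1), $v\le(1+C\eta)s$.

For $q\in A_x$ we have $\Gamma(t(q),s)\le(t(q)/t)\Gamma(t,s)$. Together with (4), this gives
$$k^{2/m}\le G(s)\le(1+C\eta)\,\Gamma(t,v).$$
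If $C_1$ is large, a ball with the volume of $S_x$ therefore has squared radius at most
$$e^{-\delta}k^{2/m}vm\le(1-4\eta)(\tau^2v+\sigma^2)m.$$

The Riesz rearrangement inequality [6, Theorem 3.7] states that $\iint f_1(y)f_2(y'-y)f_3(y')\,dy\,dy'$ does not decrease when three nonnegative functions vanishing at infinity are replaced by their symmetric decreasing rearrangements. Apply it to the indicator of $\tau A_x$, the density of $\sigma Z$, and the indicator of $S_x$. With $U$ uniform on $A_x$, and $U^*$ uniform on the centered ball of the same volume, we obtain
$$P[\tau U+\sigma Z\in S_x]\le P\big[|\tau U^*+\sigma Z|^2\le(1-4\eta)(\tau^2v+\sigma^2)m\big].$$
Except with probability $Ce^{-c\eta^2m}$,
$$|U^*|^2\ge(1-\eta)vm,\qquad|Z|^2\ge(1-\eta)m,\qquad U^*\cdot Z\ge-\eta\sqrt v\,m.$$
These inequalities imply $|\tau U^*+\sigma Z|^2\ge(1-2\eta)(\tau^2v+\sigma^2)m$. This proves (5).

**Step 7.** We sum over the large values of $r$. Let $f$ be the indicator of $A$, and let $T_uf(q)=\mathcal E[f(uq+\sqrt{1-u^2}Z)]$. The Hermite expansion in $L_2(\gamma)$ gives
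$$\langle f,T_uf\rangle=\sum_{j\ge0}a_ju^j,\qquad a_j\ge0,\quad a_0=\gamma(A)^2,\quad\sum_ja_j=\gamma(A).\tag{6}$$
Thus (5) implies $\gamma(A)\le\beta$.

Using (3), choose $c_1>0$ such that $t\le1/2$ whenever $r<c_1\sqrt m$. The function $R$ is 1-Lipschitz, so it varies by at most $4\sqrt m$ over regular queries. Only $C/\eta$ values $r\ge c_1\sqrt m$ can occur. Their bins have total measure at most $Cm^2\beta/\eta$.

**Step 8.** We sum over $r<c_1\sqrt m$, where the number of scales is unbounded. For $0<\alpha<1$, equations (5) and (6) and Jensen's inequality give
$$\|T_{\tau^{\alpha/2}}f\|_2^2=\langle f,T_{\tau^\alpha}f\rangle\le\beta^\alpha\gamma(A).$$
Also $1-\tau^\alpha\le2\alpha t\le C\alpha r^2/m$. Fix $\alpha$ to be a small constant. Then the perturbation with parameter $\tau^{\alpha/2}$ moves any $q\in A$ by at most $r/2$ with probability at least $1/2$. In that case it lands in $H_r=\{q:r/2\le R(q)\le3r\}$. By self-adjointness of $T_u$ and Cauchy–Schwarz,
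$$\frac{\gamma(A)^2}4\le\left(\int_{H_r}T_{\tau^{\alpha/2}}f\,d\gamma\right)^2\le\gamma(H_r)\,\beta^\alpha\gamma(A).$$
Hence $\gamma(A)\le4\beta^\alpha\gamma(H_r)$. Each query lies in at most $C/\eta$ of the sets $H_r$, so these bins have total measure at most $Cm^2\beta^\alpha/\eta$. Adding the bounds of Steps 1 and 7 completes the proof. ■

The error factor makes Theorem 1 uninformative when $1/w$ is small. There the concentration argument of Pestov [7] applies. The function $|q-x|-R(q)$ is 2-Lipschitz and vanishes on a set of measure $w(x)$. If $w(x)\ge e^{-cm}$ with $c$ small, it is at most $\varepsilon\sqrt m/(2\lambda)$ except with probability $Ce^{-2cm}$. By (1), $|Q-x|\ge\sqrt m/2$ except with probability $(e/4)^{m/2}$. A union bound shows that, with high probability, *all* such points belong to $\mathrm{Ans}(Q)$.

### 3.1 Applicability of the Bound

#### 3.1.1 Random Data on a Sphere

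**Proposition 2** *Fix $\rho>0$. Let $X$ consist of $n=\lceil e^{\rho m}\rceil$ independent uniform points on the centered sphere of radius $\sqrt m$, and let $Q\sim\gamma$ be independent of $X$. Then, in probability,*
$$\frac1m\ln\frac1{w(\mathrm{NN}(Q))}\to\rho\qquad\text{and}\qquad\frac1m\ln\frac{J(Q)}{B(n)}\to0.$$

**Proof:** Let $\sin\theta=e^{-\rho}$, and define $\theta'$ as in Definition 1. A cap of angle $\psi\in(0,\pi/2]$ has normalized measure $e^{o(m)}\sin^m\psi$. Hence the smallest angle between $Q$ and a data point tends to $\theta$, and $R(Q)^2/m\to2(1-\cos\theta)$.

If $\theta'<\pi/2$, the answer lies within angle $\theta'+o(1)$ of $Q$. Markov's inequality then gives $J\le e^{o(m)}n\sin^m\theta'=e^{o(m)}B(n)$. If $\theta'=\pi/2$, the same bound follows from $J\le n$.

Fix $\delta>0$. The cells with $w<e^{-\delta m}/n$ have total measure at most $e^{-\delta m}$. At most $ne^{-\delta m}$ points have $w>e^{\delta m}/n$, and $Q$ is within angle $\theta+o(1)$ of one of them with probability at most $e^{-\delta m+o(m)}$. This proves the first limit. Theorem 1 then supplies the matching lower bound on $J$. ■

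#### 3.1.2 Other Queries with IID Dimensions

**Corollary 3** *Let $Q$ have IID coordinates with a fixed bounded density $f$ of finite variance, and use the Euclidean metric. For every $\delta>0$ there is $\kappa>0$ such that*
$$\lim_{m\to\infty}\ \sup_X\ P\big[R(Q)\le\kappa\sqrt m\ \text{ and }\ J(Q)<e^{-\delta m}\lambda^m\big]=0,$$
*where $X$ ranges over all finite datasets.*

**Proof:** First let $Q\sim\gamma$. Choose $\rho$ with $B(e^{\rho m})\ge e^{-\delta m/2}\lambda^m$. At most $e^{\rho m}$ points have $w>e^{-\rho m}$. By (1), the balls of radius $\kappa_0\sqrt m$ around them have total measure at most $e^{\rho m}(e\kappa_0^2)^{m/2}$, which is at most $e^{-m}$ for small $\kappa_0$. Theorem 1 handles the other points. So with $\kappa=\kappa_0$, the event has probability at most $e^{-c_0m}$ for large $m$, where $c_0=c_0(\varepsilon,\delta)>0$.

This bound is uniform in $X$. By translation and scaling it holds, with $\kappa=\sigma\kappa_0$, for every query law $N(y,\sigma^2I)$ and every mixture of these laws over $y$. In particular, it holds for IID coordinates with density $f_\sigma=f*N(0,\sigma^2)$.

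Let $Y\sim f$ and $\sigma\le1$. On any interval $I$ of length $\sigma$ we have $f_\sigma\ge cP[Y\in I]/\sigma$. Partitioning the line into such intervals gives, for $T\ge1$,
$$P[f_\sigma(Y)<u]\le CuT+P[|Y|>T].$$
Take $T=u^{-1/2}$ and recall that $f_\sigma\le\sup f$. This shows that the variables $\ln f_\sigma(Y)$ are uniformly integrable. They converge almost surely to $\ln f(Y)$ as $\sigma\to0$, so we can fix $\sigma$ with $\mathcal E[\ln(f(Y)/f_\sigma(Y))]<c_0/2$.

By the law of large numbers, the likelihood ratio of the two product laws is at most $e^{c_0m/2}$ with probability $1-o(1)$ under $f$. The event therefore has probability at most $o(1)+e^{-c_0m/2}$. ■

The corollary covers the uniform, normal and exponential distributions simulated in [3].

## 4 Uniform Queries Under Other Metrics

In this section $Q$ is uniform on $[0,1]^m$, and distances are measured in $L_p$ with $1\le p\le\infty$. Constants may also depend on $p$. We write $D(q,s)$ for the ball of radius $sm^{1/p}$ about $q$, where $m^{1/\infty}=1$.

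**Definition 2** *The **answer exponent** $\alpha_p(\varepsilon)$ is the supremum of the numbers $\alpha$ with the following property. There is $\kappa>0$ such that every sequence of datasets $X_m\subset[0,1]^m$ of size $e^{O(m)}$ satisfies*
$$P\big[R(Q)\le\kappa m^{1/p}\ \text{ and }\ J(Q)<e^{\alpha m}\big]\to0.$$

Let $g$ be the piecewise linear function with $g(j)=\ln j$ at the positive integers. For $\varepsilon\le1$ we have $g(1+\varepsilon)=\varepsilon\ln2$.

**Theorem 4**

(a) *For all $1\le p\le\infty$ and $\varepsilon>0$, $\ \ln(1+\varepsilon/2)\le\alpha_p(\varepsilon)\le\ln(1+\varepsilon)$.*

(b) *For all $\varepsilon>0$, $\ \alpha_1(\varepsilon)=\alpha_2(\varepsilon)=\ln(1+\varepsilon)$.*

(c) *For all $\varepsilon>0$, $\ \alpha_\infty(\varepsilon)=g(1+\varepsilon)$.*

(d) *For each $2<p<\infty$ and all sufficiently small $\varepsilon>0$, $\ \alpha_p(\varepsilon)<\ln(1+\varepsilon)$.*

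**Proof:** The lower bound for $p=2$ is Corollary 3. Steps 1–4 prove the other lower bounds, and Steps 5 and 6 construct the examples.

**Step 1.** We remove the boundary. Reflect $X$ repeatedly in the hyperplanes $x_i\in\mathbb Z$ to obtain a set $\tilde X$ of period 2. Let $\tilde J$ be its answer size. No image of a data point is closer to a query in the cube than the original, so $R$ is unchanged.

Let $M(q)$ be the largest number of images that one point of the cube has in $D(q,\lambda\kappa)$. Put $u=\kappa^{-1/2}\ge1$ and $d_i=\min\{q_i,1-q_i\}$. Every $y\in D(q,\lambda\kappa)$ satisfies $\|q-y\|_1\le\lambda\kappa m$. Summing $e^{-u\|q-y\|_1}$ over all images gives
$$M(q)\le e^{u\lambda\kappa m}\prod_i(1+4e^{-ud_i}).$$
Since $\mathcal E[e^{-ud_i}]\le2/u$, with probability $1-o(1)$ we have
$$M(Q)\le e^{C\sqrt\kappa\,m}.\tag{7}$$
When $R\le\kappa m^{1/p}$ we have $J\ge\tilde J/M$. As $\kappa$ may be arbitrarily small, it suffices to bound $\tilde J$. By symmetry, we may then take $Q$ uniform on the torus $(\mathbb R/2\mathbb Z)^m$.

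The ball $D(q,s)$ has volume at most $(2es)^m$, and $|X|=e^{O(m)}$. So $R(Q)/m^{1/p}$ exceeds a positive constant with probability $1-o(1)$. It is therefore enough to fix $r>0$ and a small $\eta>0$, and to show that
$$A=\{q:\ r\le R(q)/m^{1/p}<(1+\eta)r,\ \ \tilde J(q)\le e^{\alpha m}\}$$
has probability $|A|\to0$. Here $\alpha>0$ is any number below the claimed exponent, and $\eta$ may depend on $\alpha$. In Steps 2–4 the dataset is $\tilde X$.

**Step 2.** We prove the lower bound in (a). Map $q\in A$ to $x+(1+\varepsilon/2)(q-x)$, where $x=\mathrm{NN}(q)$. On each Voronoi cell this multiplies volume by $(1+\varepsilon/2)^m$.

Distinct queries with the same image have distinct nearest neighbors. Among them, take $q$ with the largest $R(q)$. By the triangle inequality through the common image, all these neighbors lie within $(\varepsilon/2)R(q)+(1+\varepsilon/2)R(q)=\lambda R(q)$ of $q$. So the map is at most $e^{\alpha m}$-to-one. It commutes with the periods, and hence $|A|\le e^{\alpha m}(1+\varepsilon/2)^{-m}$.

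**Step 3.** We prove the lower bound for $p=1$. For $b>0$ let $b'=(1+\eta)b$. Let $W_b$ have IID coordinates, each equal to $0$ with probability $(1+\eta)^{-2}$, and otherwise Laplace with scale $b'$. Their characteristic function is
$$\frac{1+b^2\xi^2}{1+b'^2\xi^2}>0.$$
Adding $W_b$ therefore turns a Laplace vector of scale $b$ into one of scale $b'$. Equivalently,
$$\mathcal E\big[e^{-\|z-W_b\|_1/b}\big]=(1+\eta)^{-m}e^{-\|z\|_1/b'}.\tag{8}$$
Direct integration also gives
$$\mathcal E\|z+W_b\|_1-\|z\|_1=\big(1-(1+\eta)^{-2}\big)\,b'\sum_ie^{-|z_i|/b'}.\tag{9}$$

For $q\in A$, define a walk with independent increments by $z_0=q-\mathrm{NN}(q)$ and $z_{j+1}=z_j+W_{b_j}$. Here $b_j$ is $\mathcal E\|z_j\|_1/m$, rounded down to $r$ times a power of $1+\eta^2$. By (9) and Jensen's inequality, for small $\eta$,
$$1+\eta/2\le b_{j+1}/b_j\le1+3\eta.$$
Stop at the first $\ell$ with $b_\ell\ge(1-5\eta)\lambda r$. Then $\ell\le C/\eta$ and $b_\ell\le(1-2\eta)\lambda r$. The number of possible sequences $(b_j)$ is bounded independently of $m$, so we may restrict $A$ to the queries with one given sequence.

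Call $z_j$ *typical* if $\big|\|z_j\|_1-b_jm\big|\le2\eta^2b_jm$. Its coordinates are independent and have bounded variances. By Chebyshev's inequality, the whole walk is typical with probability $1-O(1/m)$, uniformly in $q\in A$.

Let $Q'=Q+\sum_{j<\ell}W_{b_j}$. If $Q,Q'\in A$ and the walk is typical, then $\mathrm{NN}(Q)\in\mathrm{Ans}(Q')$. On the torus, $Q'$ is uniform and independent of the increments. Condition on $Q'\in A$, fix one of the at most $e^{\alpha m}$ points $x\in\mathrm{Ans}(Q')$, and run the walk backward from $z_\ell=Q'-x$. Given a typical $z_{j+1}$, Markov's inequality and (8) show that $z_j$ is typical with probability at most
$$\exp\left(m\Big[1+2\eta^2-\ln(1+\eta)-(1-2\eta^2)\frac{b_{j+1}}{b_j'}\Big]\right)\le\left(\frac{b_j}{b_{j+1}}\right)^me^{C\eta^2m}.$$
Here we used $1-y\le-\ln y$. The product over $j$ is at most $\lambda^{-m}e^{C\eta m}$.

The noise has positive Fourier coefficients, so
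$$|A|^2\le P[Q\in A,\ Q'\in A]\le O(1/m)+e^{\alpha m}\lambda^{-m}e^{C\eta m}.$$
This tends to zero when $\alpha<\ln\lambda$ and $\eta$ is small.

**Step 4.** We prove the lower bound for $p=\infty$, starting in one dimension. Let $\nu$ be a locally finite periodic measure on $\mathbb R$ that dominates a positive multiple of Lebesgue measure. Put $h(\ell)=\mathcal E[\ln\nu([U,U+\ell])]$, where $U$ is uniform over a period.

Overlapping intervals satisfy $\nu(I\cup I')\nu(I\cap I')\le\nu(I)\nu(I')$. So the monotone function $h$ is midpoint concave, and hence concave. Splitting an interval into $j$ equal parts and applying the arithmetic–geometric mean inequality gives $h(j\ell)\ge h(\ell)+\ln j$. Therefore
$$h(L\ell)-h(\ell)\ge g(L)\qquad(L\ge1).\tag{10}$$

Let $\mu$ be the counting measure of $\tilde X$ plus $(2\lambda r)^{-m}$ times Lebesgue measure. Put $L=\lambda/(1+2\eta)$ and
$$H(q)=\frac1{m\eta r}\int_{(1+\eta)r}^{(1+2\eta)r}\ln\frac{\mu(D(q,Ls))}{\mu(D(q,s))}\,ds.$$
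This function has three properties.

- On $A$, the denominator is at least $1$ and the numerator is at most $\tilde J+1$. So $H\le\alpha+o(1)$ there.

- For any set $S$ of coordinates, $\mathcal E[H(Q)\mid Q_S]\ge(1-|S|/m)\,g(L)$. To see this, enlarge the sides of the cube one at a time. For a side $i\notin S$, apply (10) by integrating over $Q_i$ with the other coordinates fixed. The sides in $S$ contribute nonnegative amounts.

- $H$ is Lipschitz in $L_\infty$, with a constant independent of $m$. Indeed, $m^{-1}\ln\mu(D(q,s))$ is uniformly bounded for $r/2\le s\le2\lambda r$, and $D(q,s-u)\subset D(q',s)\subset D(q,s+u)$ for $u=\|q-q'\|_\infty$. Moving $q$ by $u$ therefore changes the integral by at most what a shift of its endpoints by $u$ can contribute.

Austin [1, Theorem 1.2] proved that for every $\zeta>0$, an $L_\infty$-Lipschitz function $H$ on the torus has a coordinate set $S$ with $\mathcal E\big|H-\mathcal E[H\mid Q_S]\big|<\zeta$. The size of $S$ is bounded in terms of $\zeta$ and the Lipschitz constant alone. Choose $\eta$ so that $\alpha<g(L)$. Markov's inequality gives $\limsup|A|\le\zeta/(g(L)-\alpha)$ for every $\zeta$, so $|A|\to0$.

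**Step 5.** We construct the example for $p=\infty$. Take the centers of the $K^m$ subcubes of side $1/K$, with $K$ large enough that $R\le1/(2K)\le\kappa$. Let $N_i$ count the points of the infinite one-dimensional grid within $\lambda/(2K)$ of $Q_i$. Then $J\le\prod_iN_i$.

The $N_i$ are IID with values in $\{\lfloor\lambda\rfloor,\lfloor\lambda\rfloor+1\}$ and mean $\lambda$, so $\mathcal E[\ln N_i]=g(\lambda)$. The law of large numbers completes (c). Since $g\le\ln$, it also gives the upper bound in (a) for $p=\infty$.

**Step 6.** We construct the examples for $p<\infty$. Let $\varphi(z)=c_pe^{-|z|^p/p}$ be a probability density, so that $\int|z|^p\varphi=1$. Write $\hat\varphi(\xi)=\int\cos(\xi z)\varphi(z)\,dz$ and $V(s)=se^{1/p}/c_p$. Draw data points with IID coordinates of density
$$f(x)=1+a\cos(2\pi Kx)\quad\text{on }[0,1],$$
where $a\in\{0,1\}$ and $K$ is a positive integer. Suppose that $0<r\le\kappa/2$ satisfies $a\hat\varphi(2\pi Kr)=0$. Extend $f$ periodically, and let $\mu$ have density $\prod_if(x_i)$ on $\mathbb R^m$.

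Given $Q$, the function $z\mapsto\prod_i\varphi(z_i)f(Q_i+rz_i)$ is a probability density, and its average over $Q$ is $\prod_i\varphi(z_i)$. So with probability $1-o(1)$, at least half of its mass has $\|z\|_p/m^{1/p}\in[1-\eta,1+\eta]$. On this set, $\prod_i\varphi(z_i)\le c_p^me^{-m/p+\eta m}$. Hence
$$\mu(D(Q,(1+\eta)r))\ge\tfrac12V(r)^me^{-\eta m}.$$
The measure $\mu$ is invariant under the reflections of Step 1. By (7), at least an $e^{-C\sqrt\kappa m}$ fraction of this mass lies in the cube. Taking
$$n=\big\lceil V(r)^{-m}e^{(2\eta+C\sqrt\kappa)m}\big\rceil$$
points therefore gives $R(Q)\le(1+\eta)rm^{1/p}$ with probability $1-o(1)$.

Next, bound the indicator of $D(Q,(1+\eta)\lambda r)$ by $\exp\big((1+\eta)^pm/p-\|x-Q\|_p^p/(p\lambda^pr^p)\big)$. Integration gives
$$\mu(D(Q,(1+\eta)\lambda r))\le e^{C\eta m}V(\lambda r)^m\prod_i\big(1+a\hat\varphi(2\pi K\lambda r)\cos(2\pi KQ_i)\big).$$
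Let $\Delta$ be minus the expected logarithm of one factor of the product. By Jensen's inequality $\Delta\ge0$, and $\Delta>0$ if $a\hat\varphi(2\pi K\lambda r)\ne0$. The law of large numbers and Markov's inequality give, with probability $1-o(1)$,
$$\frac1m\ln J(Q)\le\ln\lambda-\Delta+C(\eta+\sqrt\kappa).$$
Fixing suitable realizations gives deterministic datasets with the same two bounds. Both $\eta$ and $\kappa$ can be arbitrarily small. The choice $a=0$ now proves the upper bounds in (a) and (b).

Finally, let $p>2$. If $\hat\varphi$ were nonnegative, then $\varphi/c_p$ would be a characteristic function with second derivative zero at the origin, and hence constant. So $\hat\varphi$ has a zero $\xi>0$. This zero is isolated because $\hat\varphi$ is entire. Take $a=1$ and $r=\xi/(2\pi K)$ with $K$ large. For all small $\varepsilon>0$ we have $\hat\varphi(\lambda\xi)\ne0$, so $\Delta$ is positive and independent of $K$, $\eta$ and $\kappa$. This proves (d). ■

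## 5 Comparing with Earlier Bounds

The closest earlier result we know is due to Pestov [7]. He assumes a query distribution with Gaussian-type concentration and a homogeneity condition on the data. For most queries he proves
$$J\ge\min\{|X|,\ c\,e^{cM^2\varepsilon^2m}\},$$
where $M$ is the normalized median NN distance. He notes that his estimates are not optimal and leaves the case without homogeneity open.

His query spaces are more general than ours. For Gaussian queries, Theorem 1 needs no homogeneity and gives the exact exponent. For cells of probability $e^{-\rho m}$, with $\rho$ fixed and $\sin\theta=e^{-\rho}$, this exponent is
$$\frac{2\cos\theta}{1+\cos\theta}\,\varepsilon+O(\varepsilon^2)\qquad(\varepsilon\to0).$$
It is linear in $\varepsilon$, whereas the earlier one is quadratic. The earlier exponent also vanishes as the NN distance shrinks, while the true exponent tends to $\ln(1+\varepsilon)$.

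Giannella [5] extends the conclusion of [3] to subexponentially many IID points with subexponentially bounded densities on the cube. He also shows that it fails at sufficiently large exponential sizes. Our results describe what replaces it at those sizes.

Several ingredients come from elsewhere. Step 6 of Theorem 1 is a high-probability relative of the entropy power inequality, whose connection with rearrangement appears in [9]. Adding noise in order to apply that inequality recalls Bergmans' converse for broadcast channels [2]. Proposition 2 is the usual random covering calculation. The Laplace decomposition behind (8) is the one used for successive refinement in [4]. The constant $\ln2$ in (10) has a discrete counterpart in Sadov's bound for cyclic sums [8].

## 6 Conclusions

For Gaussian queries in Euclidean space, we determined the smallest exponential rate of near ties that any dataset can achieve, as a function of how unpredictable its NN is. Random points on a sphere attain this rate. For uniform queries, datasets of size $e^{O(m)}$, and small NN distance, we found the corresponding rates in $L_1$, $L_2$ and $L_\infty$. Since $J$ is the output size of the $\varepsilon$-radius NN query, these are also lower bounds on the work of any method that lists its answer.

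The results are asymptotic, and we have not estimated the constants needed to apply them at the dimensions simulated in [3]. The exact value of $\alpha_p$ for $p\notin\{1,2,\infty\}$ remains open. In particular, we do not know whether uniformly random data is optimal for $1<p<2$.
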